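# Existence and stability of optimal controls for an elliptic system with nonconvex polygonal constraints

Claude

*Autonomous unpublished manuscript*

Tracking problems for an elliptic system with smooth coefficients, in two or three space dimensions, are studied when the two-component control is confined to a compact polygonal set that need not be convex. The relaxed optimal control is shown to depend continuously in $L^2$ on the control cost $\alpha\geqslant0$ and on the desired state in $H^2$, with no assumption on the singular set. Consequently, for a nonconvex polygonal set and $\alpha>0$, the desired states that admit an optimal control are dense in $H^s$ if and only if $s<2$. Both conclusions can fail for a union of two convex bodies of class $C^3$.

*Keywords:* optimal control problem; nonconvex control constraints; relaxation; generic existence; singular controls.

## 1. Introduction

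Pointwise constraints on a vector-valued control are often described by a polygon. For convex polygons, Kunisch & Lu (2013) characterized the optimal control of an elliptic system through the projection of the scaled adjoint state, and proved superlinear convergence of a semismooth Newton method. If the polygon has a re-entrant corner, the projection is multivalued along a system of curves, and an optimal control need not exist. We ask whether this failure is exceptional, in the sense that a small change of the desired state removes it.

The standard treatment of nonconvex constraints is relaxation; see Ekeland & Temam (1999). It was developed for finitely many control values and for switching controls in Clason & Kunisch (2014) and Clason *et al.* (2016, 2018, 2021). The existence problem for complementarity constraints is discussed in Clason *et al.* (2020).

Relaxed controls depend weakly continuously on the data. The results on strong continuity that we know of rely on strict convexity or on extremality of the limit, as in Visintin (1984). For problems without control cost they rely on source conditions or on a bang-bang structure; see Wachsmuth & Wachsmuth (2011), Deckelnick & Hinze (2012) and Domínguez Corella & Wachsmuth (2024). Our question concerns the set where the relaxed control is a proper mixture of admissible values. Weak continuity leaves open whether nearby problems realize this mixture by rapid oscillation.

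Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain that is convex or of class $C^{1,1}$. Let $\tilde\Omega\subset\Omega$ be open and nonempty, and let $\mathcal B$ denote extension by zero from $\tilde\Omega$ to $\Omega$. States and controls take values in $\mathbb R^2$ and are related by

$$\Lambda y=\mathcal Bu\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $\Lambda$ is a second-order system, coercive on $H^1_0$, such that $\Lambda$ and $\Lambda^*$ are isomorphisms from $H^2\cap H_0^1$ onto $L^2$. This is the setting of Kunisch & Lu (2013). We assume in addition that the coefficients belong to $C^\infty(\overline\Omega)$. For $\alpha\geqslant0$, $y_d\in L^2(\Omega)$ and a nonempty compact set $K\subset\mathbb R^2$, we consider the following problem.

**PROBLEM 1.1**

$$\min\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to (1.1) and }u(x)\in K\text{ for a.e. }x\in\tilde\Omega .$$

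**DEFINITION 1.2** The set $K$ is called *polygonal* if it is a finite union of compact convex polygons, called its pieces. Segments and points are allowed as pieces.

This class contains all simple polygons, all finite sets, and switching and complementarity constraints with box bounds.

Our main result, Theorem 3.5, states that for polygonal $K$ the relaxed optimal control is a continuous function of $(\alpha,y_d)\in[0,\infty)\times H^2(\Omega)$ with values in $L^2(\tilde\Omega)$. At $\alpha=0$ this appears to be new even for convex $K$. Theorem 3.6 then answers the question above. For nonconvex polygonal $K$ and $\alpha>0$, an optimal control exists for a dense $G_\delta$ set of desired states in $H^s$ if $0\leqslant s<2$. If $s\geqslant2$, the desired states without an optimal control form a nonempty open set.

The assertion for $s<2$ is a short application of the Baire category method, in the spirit of Cellina (1980). The main work is to exclude oscillations for $s=2$. The adjoint state solves a fourth-order system with a multivalued nonlinearity, for which there is no comparison principle, and the right-hand side is perturbed only in $L^2$. We overcome this with an estimate for the measure of the support of solutions.

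Section 2 contains the optimality system and the geometric facts that we need. Section 3 proves the support estimate and the two theorems. Section 4 gives two examples, the second of which shows that the theorems do not extend to arbitrary compact sets.

Throughout, $\|\cdot\|$ is the $L^2$ norm, $|E|$ is the measure of a set $E$, and $B_r(x)$ is a ball, with $B_r=B_r(0)$. We write $t_\pm=\max(\pm t,0)$ and $T=\Lambda^{-1}\mathcal B$, and we omit the target space from the notation for function spaces. Since $d\leqslant3$, the space $H^4$ of a ball is an algebra and embeds into $C^{2,1/2}$. We often use the fact that the weak derivatives of a Sobolev function vanish almost everywhere on its zero set.

## 2. Optimality system

For $u\in\operatorname{conv}K$, let $g(u)$ be the minimum of $\frac12\sum_i\theta_i|a_i|^2$ over all convex combinations $u=\sum_i\theta_ia_i$ with $a_i\in K$. The function $g$ is bounded, convex and lower semicontinuous. Since $\sum_i\theta_i|a_i|^2=|u|^2+\sum_i\theta_i|a_i-u|^2$, we have

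$$g(u)\geqslant\tfrac12|u|^2,\quad\text{with equality if and only if }u\in K. \tag{2.1}$$

The relaxed problem is

$$\min\ \tfrac12\|Tu-y_d\|^2+\alpha\int_{\tilde\Omega}g(u)\,dx\quad\text{subject to }u(x)\in\operatorname{conv}K\text{ a.e.} \tag{2.2}$$

If $\alpha g$ is extended by $+\infty$, its convex conjugate is

$$\phi_\alpha(p)=\max_{a\in K}\big(p\cdot a-\tfrac\alpha2|a|^2\big).$$

Let $P_\alpha(p)$ be the set of maximizers, so that $\partial\phi_\alpha(p)=\operatorname{conv}P_\alpha(p)$. For $\alpha>0$, the set $P_\alpha(p)$ equals $\operatorname{Proj}_K(p/\alpha)$, the set of points of $K$ nearest to $p/\alpha$.

The next two statements are standard and hold for every compact $K$.

**THEOREM 2.1** Problem (2.2) has a unique solution $\bar u=\bar u(\alpha,y_d)$. It is characterized by the existence of $p\in H^2\cap H_0^1$ with

$$\Lambda^*p=y_d-T\bar u,\qquad \bar u\in\partial\phi_\alpha(p)\ \text{ a.e. in }\tilde\Omega. \tag{2.3}$$

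There are controls $u_n$ such that

$$u_n\in P_\alpha(p)\ \text{ a.e.},\qquad u_n\rightharpoonup\bar u\ \text{ in }L^2(\tilde\Omega). \tag{2.4}$$

Problem 1.1 is solvable if and only if $\bar u\in K$ a.e., and then $\bar u$ is its only optimal control.

*Proof.* The direct method gives existence, injectivity of $T$ gives uniqueness, and (2.3) is the subdifferential condition for a convex problem.

Partition $\tilde\Omega$ into finitely many measurable sets of diameter at most $1/n$. A bounded measurable multifunction with compact values has the same set of integrals as its convex hull (Aumann, 1965). Hence some measurable $u_n\in P_\alpha(p)$ has the same integral as $\bar u$ over each set of the partition. This proves (2.4). Moreover,

$$\tfrac\alpha2\|u_n\|^2=\int_{\tilde\Omega}\big(p\cdot u_n-\phi_\alpha(p)\big)\ \longrightarrow\ \int_{\tilde\Omega}\big(p\cdot\bar u-\phi_\alpha(p)\big)=\alpha\int_{\tilde\Omega}g(\bar u). \tag{2.5}$$

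Since $T$ is compact, the two problems have the same infimum. The last assertion follows from (2.1) and uniqueness. □

The operator $L=\Lambda\Lambda^*$ has order four. By coercivity, the principal symbol $S(x,\xi)$ of $\Lambda$ is invertible for $\xi\ne0$. The principal symbol $SS^{\mathrm T}$ of $L$ is therefore symmetric and positive definite.

**LEMMA 2.2** Let $(\alpha_n,y_{d,n})\to(\alpha,y_d)$ in $[0,\infty)\times L^2(\Omega)$. Then the solutions of (2.3) satisfy $\bar u_n\rightharpoonup\bar u$ in $L^2(\tilde\Omega)$ and $p_n\to p$ in $H^2(\Omega)$. If $y_{d,n}\to y_d$ in $H^2(\Omega)$, then also $p_n\rightharpoonup p$ in $H^4_{\rm loc}(\Omega)$, and

$$Lp_n+\bar u_n=\Lambda y_{d,n}\quad\text{in }\tilde\Omega. \tag{2.6}$$

*Proof.* By lower semicontinuity, every weak cluster point of $\bar u_n$ solves (2.2) and so equals $\bar u$. Compactness of $T$ gives $p_n\to p$ in $H^2$. The remaining claims follow from (2.3) and the interior estimate

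$$\|v\|_{H^4(U)}\leqslant C_U\|\Lambda^*v\|_{H^2(\Omega)},\qquad U\Subset\Omega,\quad v\in H^2\cap H_0^1. \tag{2.7}$$

□

We next describe $\phi_\alpha$ near the points where it is not differentiable.

**LEMMA 2.3** Let $K$ be polygonal and $\alpha\geqslant0$. For each $p^0\in\mathbb R^2$, the set $\partial\phi_\alpha(p^0)$ has finitely many extreme points $a_1,\dots,a_m$. If $m\geqslant2$, then $\phi_\alpha=\max_i\varphi_i$ near $p^0$, where

$$\varphi_i(p^0+k)=\phi_\alpha(p^0)+a_i\cdot k+b_i(\tau_i\cdot k)^2+c_i(\tau_i\cdot k)_+^2 \tag{2.8}$$

with $b_i,c_i\in\mathbb R$ and unit vectors $\tau_i$. Furthermore, there are a countable set $Z\subset\mathbb R^2$ and a finite set $\mathcal Q$ of polynomials of degree at most two with the following property: if $m\geqslant2$ and $p^0\notin Z$, then $m=2$ and $\varphi_1,\varphi_2\in\mathcal Q$.

*Proof.* For $\alpha=0$, take $\varphi_i(p)=a_i\cdot p$ and $Z=\{0\}$. Otherwise we may assume by scaling that $\alpha=1$. Each piece of $K$ contains at most one point of $\operatorname{Proj}_K(p^0)$. These points lie on a circle about $p^0$, so they are exactly $a_1,\dots,a_m$.

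Let $m\geqslant2$. Choose $\varepsilon>0$ so small that, within distance $\varepsilon$ of each $a_i$, the set $K$ coincides with $a_i+C_i$ for a closed cone $C_i$. Let $\varphi_i(p)$ be the maximum of $p\cdot a-\frac12|a|^2$ over this part of $K$. Then $\phi_1=\max_i\varphi_i$ near $p^0$.

Write $p^0=a_i+\delta\nu$ with $\delta>0$ and $|\nu|=1$, and let $\tau$ be a unit vector orthogonal to $\nu$. Since $a_i$ is a nearest point, $\nu\cdot v\leqslant0$ on $C_i$. Maximizing along the rays of $C_i$ gives, for small $k$,

$$\varphi_i(p^0+k)=\phi_1(p^0)+a_i\cdot k+\tfrac12\max_{v\in C_i,\,|v|\leqslant1}\big((\delta\nu+k)\cdot v\big)^2_+ .$$

For $|k|<\delta$ and $v\in C_i$ we have $(\delta\nu+k)\cdot v\leqslant(\tau\cdot k)(\tau\cdot v)$. Suppose that $\tau\cdot k\geqslant0$. If $\tau\in C_i$, the maximum is $(\tau\cdot k)^2$. If $\tau\notin C_i$, then $\nu\cdot v$ has a negative upper bound on the unit vectors of $C_i$ with $\tau\cdot v\geqslant0$, so the maximum is zero for small $k$. The case $\tau\cdot k\leqslant0$ is symmetric. The last term thus equals

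$$\tfrac12\epsilon_+(\tau\cdot k)_+^2+\tfrac12\epsilon_-(\tau\cdot k)_-^2,$$

where $\epsilon_\pm=1$ if $\pm\tau\in C_i$ and $\epsilon_\pm=0$ otherwise. This proves (2.8). There are three possibilities.

*Case 1:* $\epsilon_+=\epsilon_-=0$. Then $a_i$ is a vertex of a piece, and $\varphi_i(p)=p\cdot a_i-\frac12|a_i|^2$.

*Case 2:* $\epsilon_+=\epsilon_-=1$. Then the line $\ell=a_i+\mathbb R\tau$ contains a side of a piece, and $\varphi_i(p)=\frac12|p|^2-\frac12\operatorname{dist}(p,\ell)^2$.

*Case 3:* $\epsilon_+\ne\epsilon_-$. Then $a_i$ is a vertex and $\nu$ is normal to a side, so $p^0$ lies on one of finitely many rays $a_i+\mathbb R_+\nu$. Points strictly between $a_i$ and $p^0$ have $a_i$ as their only nearest point. Each ray therefore carries at most one such $p^0$.

Let $\mathcal Q$ consist of the polynomials from Cases 1 and 2. Let $Z$ consist of the points from Case 3 and the points with $m\geqslant3$. The latter are countable, because their subdifferentials have nonempty interiors, which are pairwise disjoint by monotonicity. □

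For a unit vector $\nu$, let $K_\nu$ be the set where $a\mapsto\nu\cdot a$ attains its maximum over $K$. If $K$ is polygonal, then $K_\nu$ is a polygonal subset of a line orthogonal to $\nu$.

**LEMMA 2.4** For polygonal $K$ and $|\nu|=1$, there is $\varepsilon>0$ such that $\operatorname{Proj}_K(q)=\operatorname{Proj}_{K_\nu}(q)$ whenever $|q|>1/\varepsilon$ and $|q/|q|-\nu|<\varepsilon$.

*Proof.* There is $c>0$ such that each $a\in K$ admits $a'\in K_\nu$ with $\nu\cdot(a'-a)\geqslant c|a'-a|$. For a piece that misses $K_\nu$, this follows from compactness. For any other piece, write $a$ as a convex combination of its vertices and replace those outside $K_\nu$ by one of its vertices in $K_\nu$. With $R=\max_{a\in K}|a|$, we obtain

$$|q-a|^2-|q-a'|^2=(2q-a-a')\cdot(a'-a)\geqslant2\big((c-\varepsilon)|q|-R\big)|a'-a|.$$

For small $\varepsilon$, this is positive unless $a=a'$. □

## 3. Stability and existence of optimal controls

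We start with the support estimate. For second-order equations with an $L^1$ term, bounds on the measure of the support are known; see Caflisch *et al.* (2015). Compactness of the support for higher-order equations was obtained by energy methods in Bernis (1984). Our proof combines an energy iteration with the Calderón–Zygmund decomposition and a Marcinkiewicz function, for which we refer to Stein (1970, Chapter I).

Let $A$ be a scalar or matrix Fourier multiplier on $\mathbb R^d$. Assume that, for $\xi\ne0$, its symbol is real, even, smooth, symmetric, positive definite and homogeneous of degree four. By Plancherel's theorem,

$$(Av,v)\geqslant c\|D^2v\|^2,\qquad|(Av,v')|\leqslant C\|D^2v\|\,\|D^2v'\|. \tag{3.1}$$

Away from the origin, the kernel of $A$ is smooth and homogeneous of degree $-d-4$ (Hörmander, 1990, Section 7.1). Hence, if $v$ and $v'$ have disjoint compact supports,

$$|(Av,v')|\leqslant C\iint\frac{|v(x)|\,|v'(y)|}{|x-y|^{d+4}}\,dx\,dy. \tag{3.2}$$

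**LEMMA 3.1** For each $\gamma>0$ there are $c_0,C>0$, depending only on $A$ and $\gamma$, with the following property. Let $w\in H^4(\mathbb R^d)$ have compact support, let $f\in L^2(\mathbb R^d)$, and let $\zeta\geqslant0$ be measurable. If

$$(f-Aw)\cdot w\geqslant\gamma|w|-\zeta\quad\text{a.e.}, \tag{3.3}$$

then

$$\Big|\Big\{x:\ w(x)\ne0,\ \int\frac{\zeta(y)}{|x-y|^{d+4}}\,dy\leqslant c_0\Big\}\Big|\leqslant C\|f\|^2. \tag{3.4}$$

*Proof.* Dividing $w$ and $f$ by $\gamma$, and $\zeta$ by $\gamma^2$, we may assume that $\gamma=1$.

*Step 1: decomposition of $f$.* The Calderón–Zygmund decomposition of $|f|^2$ at height $\kappa^2$ gives disjoint cubes $Q_j$, with sides $\ell_j$, such that

$$|f|\leqslant\kappa\ \text{ a.e. outside }\textstyle\bigcup_jQ_j,\qquad\displaystyle\int_{Q_j}|f|^2\leqslant2^d\kappa^2|Q_j|,\qquad\sum_j|Q_j|\leqslant\kappa^{-2}\|f\|^2.$$

Let $f_0=f$ outside the cubes. On $Q_j$, let $f_0$ be the $L^2(Q_j)$ projection of $f$ onto affine functions. Fix $\kappa$, depending only on $d$, so that $|f_0|\leqslant\frac14$. For $v\in H^2(\mathbb R^d)$, Poincaré's inequality gives

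$$|(f-f_0,v)|\leqslant C\sum_j\ell_j^{2+d/2}\|D^2v\|_{L^2(Q_j)}. \tag{3.5}$$

The function

$$\mu(x)=\sum_j\Big(\frac{\ell_j}{\ell_j+\operatorname{dist}(x,Q_j)}\Big)^{d+4}$$

has integral at most $C\sum_j|Q_j|$. Thus $|\{\mu>c_0\}|\leqslant Cc_0^{-1}\|f\|^2$. It suffices to prove that $w(x)=0$ whenever $\mu(x)$ and the integral in (3.4) are both at most $c_0$.

Take such a point as the origin, and put

$$\mathcal E(r)=\frac1{r^{d+4}}\int_{B_r}\big(|D^2w|^2+|w|\big),\qquad\beta(r)=\frac1{r^{d+4}}\Big(\sum_{Q_j\cap B_r\ne\emptyset}\ell_j^{d+4}+\int_{B_r}\zeta\Big).$$

If $c_0\leqslant2^{-d-4}$, then $\ell_j\leqslant\operatorname{dist}(0,Q_j)$ for every $j$. Summing geometric series, we find

$$\sum_{i\in\mathbb Z}\beta(2^i)\leqslant Cc_0. \tag{3.6}$$

*Step 2: decay over one scale.* We claim that there are $\delta,C>0$, depending only on $A$, such that

$$\sum_{i\geqslant1}\mathcal E(2^ir)\leqslant\delta\quad\Longrightarrow\quad\mathcal E(r)\leqslant\tfrac12\mathcal E(2r)+C\beta(2r). \tag{3.7}$$

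Passing to $r^{-4}w(r\,\cdot)$, $f(r\,\cdot)$, $r^{-4}\zeta(r\,\cdot)$ and the cubes $r^{-1}Q_j$ reduces the claim to $r=1$.

Divide $B_2\setminus B_1$ into $N$ annuli of width $1/N$. On one of them, with inner radius $\varrho$, the integral of $|D^2w|^2$ is at most $C\mathcal E(2)/N$. Choose smooth cut-off functions with values in $[0,1]$ as follows. The function $\chi_1$ equals one on $B_\varrho$ and is supported in $B_{\varrho+1/(3N)}$. The function $\chi_2$ equals one on $B_{\varrho+2/(3N)}$ and is supported in $B_{\varrho+1/N}$. Set

$$w_1=\chi_1w,\qquad w_2=(\chi_2-\chi_1)w,\qquad w_3=(1-\chi_2)w.$$

Multiplying (3.3) by $\chi_1$ and integrating gives

$$\|w_1\|_{L^1}+(Aw_1,w_1)\leqslant\int_{B_2}\zeta+(f,w_1)-(Aw_2,w_1)-(Aw_3,w_1).$$

By (3.5) and (3.2),

$$(f,w_1)\leqslant\tfrac14\|w_1\|_{L^1}+C\beta(2)^{1/2}\|D^2w_1\|,$$

$$|(Aw_3,w_1)|\leqslant C_N\|w_1\|_{L^1}\int_{|y|>1}\frac{|w(y)|}{|y|^{d+4}}\,dy\leqslant C_N\delta\|w_1\|_{L^1}.$$

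If $C_N\delta\leqslant\frac14$, then (3.1) and Young's inequality yield

$$\mathcal E(1)\leqslant C\|D^2w_2\|^2+C\beta(2)\leqslant\frac CN\mathcal E(2)+C_N\|w\|_{H^1(B_2)}^2+C\beta(2),$$

with $C$ independent of $N$. For every $\varepsilon>0$, Ehrling's lemma gives

$$\|w\|^2_{H^1(B_2)}\leqslant\varepsilon\|D^2w\|^2_{L^2(B_2)}+C_\varepsilon\|w\|^2_{L^1(B_2)}\leqslant C(\varepsilon+C_\varepsilon\delta)\,\mathcal E(2).$$

Choosing first $N$, then $\varepsilon$, and then $\delta$ proves (3.7).

*Step 3: iteration.* For $r$ a power of two, let $\Sigma(r)=\sum_{i\geqslant0}\mathcal E(2^ir)$. Since $w$ has compact support, $\Sigma(r)\leqslant\delta$ for large $r$. If $\Sigma(2r)\leqslant\delta$, then (3.7) applies at each of the scales $r,2r,4r,\dots$. Summing and using (3.6), we obtain

$$\Sigma(r)\leqslant\tfrac12\Sigma(2r)+Cc_0\leqslant\delta,$$

provided that $c_0$ is small enough. By induction, $\int_{B_r}|w|\leqslant\delta r^{d+4}$ for all such $r$. As $w$ is continuous, $w(0)=0$. □

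The next lemma will control the terms $(\tau_i\cdot k)_+^2$ in (2.8), whose compositions with $H^4$ functions need not belong to $H^4$. Its proof follows the polynomial approximation method of Yomdin (1983). We use a special case of Wongkew (1993): for $r\leqslant R$, the points of a ball of radius $R$ that lie within distance $r$ of a level set of a nonconstant polynomial of degree at most two form a set of measure at most $CrR^{d-1}$, where $C$ depends only on $d$.

**LEMMA 3.2** For all $M_0,\varepsilon>0$ there is $M$ with the following property. If $t$ is a real function with $\|t\|_{C^{2,1/2}(B_3)}\leqslant M_0$, then there is $E\subset B_1$ with $|E|\leqslant\varepsilon$ such that

$$|t(y)|\leqslant M|x-y|^{9/4}\quad\text{whenever }x\in B_1\setminus E,\ y\in B_2,\ t(x)t(y)\leqslant0.$$

*Proof.* For a small dyadic number $r$, put $R=r^{9/10}$. Cover $B_1$ by at most $CR^{-d}$ balls $B_R(c)$ with $c\in B_1$. On $B_{2R}(c)$, the function $t$ differs from its quadratic Taylor polynomial $\pi$ by at most $C_1R^{5/2}=C_1r^{9/4}$.

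Let $E_r$ be the set of $x\in B_1$ for which $\overline{B_r(x)}$ contains both a zero of $t$ and a point where $|t|>3C_1r^{9/4}$. If $x\in E_r\cap B_R(c)$, then $\pi$ is nonconstant and takes one of the values $\pm2C_1r^{9/4}$ within distance $r$ of $x$. Hence $|E_r|\leqslant Cr/R=Cr^{1/10}$. For sufficiently small dyadic $r_0$, the set $E=\bigcup_{r\leqslant r_0}E_r$ has measure at most $\varepsilon$.

If $t(x)t(y)\leqslant0$, the segment from $x$ to $y$ contains a zero of $t$. For $x\notin E$ and $r/2<|x-y|\leqslant r\leqslant r_0$, it follows that $|t(y)|\leqslant3C_1r^{9/4}$. For $|x-y|>r_0$, use $|t|\leqslant M_0$. □

We can now exclude oscillations.

**PROPOSITION 3.3** Let $K$ be polygonal, $\alpha\geqslant0$, and $U\subset\mathbb R^d$ open. Let $L$ be any fourth-order $2\times2$ system on $U$ with smooth real coefficients and symmetric positive definite principal symbol. Suppose that

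$$p_n\rightharpoonup p\ \text{ in }H^4_{\rm loc}(U),\qquad u_n\in\partial\phi_\alpha(p_n)\ \text{ a.e.},\qquad f_n:=Lp_n+u_n\to f\ \text{ in }L^2_{\rm loc}(U).$$

Then $u_n\to u:=f-Lp$ in $L^2_{\rm loc}(U)$.

*Proof.* The functions $u_n$ are uniformly bounded and converge weakly to $u$. Also, $p_n\to p$ in $H^3_{\rm loc}$ and locally uniformly. Passing to the limit in the subgradient inequality gives $u\in\partial\phi_\alpha(p)$ a.e. Along a subsequence, $|u_n-u|$ converges weakly-$*$ in $L^\infty$ to a function $\omega$. It suffices to prove that every such limit vanishes a.e.

*Step 1: choice of a point.* If $\psi\in H^4_{\rm loc}$, then for almost every zero $x_0$ of $\psi$,

$$r^{-4}\psi(x_0+r\,\cdot)\to0\quad\text{in }H^4(B_4)\text{ as }r\to0. \tag{3.8}$$

Indeed, almost every zero is a density point of the zero set at which the averages of $|D^4\psi|^2$ tend to zero. The lower derivatives are then controlled by Poincaré's inequality for functions that vanish on half of a ball.

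Apply this to the countably many functions $p-z$ with $z\in Z$, and $(\varphi-\varphi')\circ p$ with $\varphi,\varphi'\in\mathcal Q$. Almost every $x_0\in U$ satisfies (3.8) for each of these functions that vanishes at $x_0$. Fix such an $x_0$ which is also a Lebesgue point of $u$ and $\omega$, and at which $u^0=u(x_0)$ and $p^0=p(x_0)$ satisfy $u^0\in\partial\phi_\alpha(p^0)$.

*Step 2: rescaling.* Let $r_j\to0$, and define

$$\hat p_j=p_{n_j}(x_0+r_j\,\cdot),\qquad z_j=r_j^{-4}(p_{n_j}-p)(x_0+r_j\,\cdot),\qquad v_j=u_{n_j}(x_0+r_j\,\cdot)-u^0.$$

Choose $n_j$ so large that $z_j\to0$ in $H^3(B_4)$, that $(f_{n_j}-f)(x_0+r_j\,\cdot)\to0$ in $L^2(B_4)$, and that the mean of $|v_j|$ over $B_{1/2}$ tends to $\omega(x_0)$.

Rescale the equation $L(p_n-p)+u_n-u=f_n-f$. Interior elliptic estimates show that $z_j$ is bounded in $H^4(B_3)$. If $L_0$ denotes the principal part of $L$ with coefficients frozen at $x_0$, it follows that

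$$L_0z_j+v_j\to0\ \text{ in }L^2(B_3),\qquad z_j\rightharpoonup0\ \text{ in }H^4(B_3),\qquad v_j\rightharpoonup0\ \text{ in }L^2(B_3). \tag{3.9}$$

Moreover, $\hat p_j\to p^0$ uniformly. If $p^0\in Z$, then (3.8) gives

$$\tilde z_j:=r_j^{-4}(\hat p_j-p^0)=z_j+o(1)\quad\text{in }H^4(B_3). \tag{3.10}$$

We shall prove that $v_j\to0$ in measure on $B_{1/2}$, which implies $\omega(x_0)=0$.

*Step 3: reduction to a face.* We use the notation of Lemma 2.3. If $m=1$, then $v_j\to0$ uniformly, by upper semicontinuity of $\partial\phi_\alpha$. If $m\geqslant2$, then uniformly a.e. on $B_3$,

$$v_j=\sum_i\theta_i(a_i-u^0)+o(1). \tag{3.11}$$

The convex weights $\theta_i$ depend on $j$ and $x$, and $\theta_i=0$ wherever $\varphi_i(\hat p_j)<\phi_\alpha(\hat p_j)$.

Let $F$ be the face of $\partial\phi_\alpha(p^0)$ that contains $u^0$ in its relative interior. Choose a vector $\nu$ such that $\nu\cdot(a_i-u^0)=0$ for $a_i\in F$ and $\nu\cdot(a_i-u^0)\geqslant1$ otherwise. Then

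$$0\leqslant\sum_{a_i\notin F}\theta_i\leqslant\nu\cdot v_j+o(1). \tag{3.12}$$

The right-hand side is bounded and nonnegative, and its integral tends to zero by (3.9). It therefore tends to zero in $L^2(B_3)$. We distinguish three cases.

*Case 1: $F$ is a point.* Then (3.11) and (3.12) give $v_j\to0$ in $L^2(B_3)$.

*Case 2: $F$ has dimension two.* Then $p^0\in Z$, and $F$ contains a closed disc of radius $\gamma>0$ about $u^0$. Monotonicity of $\partial\phi_\alpha$ implies $v_j\cdot\tilde z_j\geqslant\gamma|\tilde z_j|$.

Fix $\chi\in C_c^\infty(B_2)$ with $0\leqslant\chi\leqslant1$ and $\chi=1$ on $B_{3/2}$. Inequality (3.3) holds with

$$A=L_0,\qquad w=\chi\tilde z_j,\qquad f=Aw+\chi v_j,\qquad\zeta=\gamma(1-\chi)|w|.$$

Here $\|f\|\to0$ by (3.9), (3.10) and the convergence of $z_j$ in $H^3$. The function $\zeta$ is supported in $B_2\setminus B_{3/2}$ and tends to zero uniformly. Hence the integral in (3.4) tends to zero uniformly on $B_1$, and Lemma 3.1 gives $|B_1\cap\{\tilde z_j\ne0\}|\to0$. Thus $L_0\tilde z_j\to0$ in measure on $B_1$, and the same follows for $v_j$.

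*Case 3: $F$ is a segment.* Say $F=[a_1,a_2]$. After a rotation of the control plane, which preserves the assumptions on $L$, the vector $a_1-a_2$ is a positive multiple of $e_1=(1,0)$. Put

$$h=\frac{\varphi_1-\varphi_2}{|a_1-a_2|},\qquad W_j=r_j^{-4}h(\hat p_j),\qquad\gamma=\min_{i=1,2}|a_i-u^0|>0.$$

Define $\sigma_j=|a_1-u^0|$ where $W_j>0$, $\sigma_j=-|a_2-u^0|$ where $W_j<0$, and $\sigma_j=v_j\cdot e_1$ where $W_j=0$. These functions are uniformly bounded. Since $\theta_2=0$ on the first set and $\theta_1=0$ on the second, (3.11) and (3.12) yield

$$v_j-\sigma_je_1\to0\ \text{ in }L^2(B_3),\qquad\sigma_jW_j\geqslant\gamma|W_j|. \tag{3.13}$$

We first eliminate the second component of $z_j$. Let $L_{ik}(\xi)$ be the entries of the symbol of $L_0$, and let $A$ be the scalar multiplier with symbol $L_{11}-L_{12}^2/L_{22}>0$. For any $\chi'\in C_c^\infty(B_3)$, we have $L_0(\chi'z_j)+\chi'\sigma_je_1\to0$ in $L^2(\mathbb R^d)$. Apply the bounded multiplier $L_{12}/L_{22}$ to the second row and subtract the result from the first. This gives

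$$A(\chi'z_{j,1})+\chi'\sigma_j\to0\quad\text{in }L^2(\mathbb R^d). \tag{3.14}$$

Next we construct functions $W_j^I$, indexed by the subsets $I$ of $\{1,2\}$, such that

$$W_j^I=z_{j,1}+o(1)\quad\text{in }H^4(B_3). \tag{3.15}$$

If $p^0\notin Z$, then $h$ is a polynomial of degree at most two, and

$$W_j=r_j^{-4}h\big(p(x_0+r_j\,\cdot)\big)+\nabla h\big(p(x_0+r_j\,\cdot)\big)\cdot z_j+\tfrac12r_j^4D^2h(z_j,z_j).$$

The first term tends to zero in $H^4$ by (3.8). Also, $p(x_0+r_j\,\cdot)\to p^0$ in $H^4(B_3)$ and $\nabla h(p^0)=e_1$. So (3.15) holds with $W_j^I=W_j$ for all $I$.

If $p^0\in Z$, put $t_{j,i}=\tau_i\cdot\tilde z_j$. By (2.8), there are constants $b_i',c_i'$ with

$$W_j=\tilde z_{j,1}+r_j^4\sum_{i=1}^2\big(b_i't_{j,i}^2+c_i'(t_{j,i})_+^2\big).$$

Define $W_j^I$ by replacing $(t_{j,i})_+^2$ with $t_{j,i}^2$ for $i\in I$, and with zero for $i\notin I$. Then (3.15) follows from (3.10). For $x\in B_1$, let $I(x)=\{i:t_{j,i}(x)>0\}$. With this choice of $I$, the replacement changes the $i$th term only at points $y$ where $t_{j,i}(x)t_{j,i}(y)\leqslant0$. Given $\varepsilon>0$, Lemma 3.2 therefore provides sets $E_j$ with $|E_j|\leqslant\varepsilon$ such that

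$$|W_j(y)-W_j^{I(x)}(y)|\leqslant C_\varepsilon r_j^4|x-y|^{9/2},\qquad x\in B_1\setminus E_j,\quad y\in B_2. \tag{3.16}$$

For $p^0\notin Z$, this estimate is trivially true with any choice of $I(x)$.

Let $\chi$ be as in Case 2. By (3.13), inequality (3.3) holds for each $I$ with

$$w=\chi W_j^I,\qquad f=Aw+\chi\sigma_j,\qquad\zeta=\gamma(1-\chi)|w|+C\chi|W_j-W_j^I|.$$

By (3.14) and (3.15), $\|f\|\to0$. For $I=I(x)$, the integral in (3.4) tends to zero uniformly in $x\in B_1\setminus E_j$. For the first part of $\zeta$ this follows as in Case 2. For the second it follows from (3.16), since $|x-y|^{1/2-d}$ is locally integrable.

We apply Lemma 3.1 to each of the four sets $I$ and use $W_j(x)=W_j^{I(x)}(x)$. Since $\varepsilon$ is arbitrary, we obtain

$$|B_1\cap\{W_j\ne0\}|\to0.$$

At almost every zero of $W_j$, one of the four tensors $D^4W_j^I$ vanishes. By (3.15), $D^4z_{j,1}\to0$ in measure on $B_1$. Being bounded in $L^2$, it tends to zero in $L^{3/2}(B_1)$.

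Finally, take $\chi'\in C_c^\infty(B_1)$ equal to one on $B_{1/2}$. The operator $A\Delta^{-2}$ is bounded on $L^{3/2}$ by the Mikhlin multiplier theorem. Thus $A(\chi'z_{j,1})\to0$ in $L^{3/2}$. Now (3.14) and (3.13) show that $v_j\to0$ in measure on $B_{1/2}$. □

To treat the limit $\alpha\to0$, we need to allow unbounded polynomial shifts.

**COROLLARY 3.4** Proposition 3.3 remains true if the inclusion is replaced by $u_n\in\partial\phi_1(p_n+\pi_n)$, where the $\pi_n$ are arbitrary $\mathbb R^2$-valued polynomials of degree at most four.

*Proof.* Define $\omega$ as before. It is unchanged on passing to further subsequences. If a subsequence of $\pi_n$ is bounded, we may assume that it converges and apply Proposition 3.3 to $p_n+\pi_n$.

Otherwise, after division by their norms, the $\pi_n$ converge along a subsequence to a polynomial $\pi\not\equiv0$. Almost every $x_0$ satisfies $\pi(x_0)\ne0$. For such a point, put $\nu=\pi(x_0)/|\pi(x_0)|$ and choose a unit vector $\tau\perp\nu$. By Lemma 2.4, on a ball about $x_0$ and for large $n$,

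$$u_n\in\operatorname{conv}\operatorname{Proj}_{K_\nu}(p_n+\pi_n)=\operatorname{conv}\operatorname{Proj}_{K_\nu}\big(p_n+(\tau\cdot\pi_n)\tau\big).$$

Repeat the argument on this ball with the polygonal set $K_\nu$. If $\tau\cdot\pi_n$ has a bounded subsequence, Proposition 3.3 applies. If not, then near almost every point and for large $n$, the control $u_n$ takes its values in one of the sets $(K_\nu)_{\pm\tau}$, which is a single point independent of $n$. In both cases $\omega=0$ a.e. on the ball. □

**THEOREM 3.5** If $K$ is polygonal, then $(\alpha,y_d)\mapsto\bar u(\alpha,y_d)$ is continuous from $[0,\infty)\times H^2(\Omega)$ to $L^2(\tilde\Omega)$.

*Proof.* Let $(\alpha_n,y_{d,n})\to(\alpha,y_d)$, and use the notation of Lemma 2.2. The controls are uniformly bounded, so convergence in $L^1_{\rm loc}(\tilde\Omega)$ suffices. By passing to subsequences, we need only consider two cases.

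*Case 1: $\alpha>0$, or $\alpha_n=0$ for all $n$.* In the second situation, Proposition 3.3 applies directly to (2.6). In the first it applies to $(\alpha/\alpha_n)p_n$, because $\partial\phi_{\alpha_n}(p_n)=\partial\phi_\alpha((\alpha/\alpha_n)p_n)$.

*Case 2: $\alpha=0<\alpha_n$.* Let $(u_n^0,p_n^0)$ solve (2.3) for the data $(0,y_{d,n})$. By Case 1 and (2.7), $u_n^0\to\bar u$ in $L^2$ and $p_n^0\to p$ in $H^4_{\rm loc}$. Optimality of $u_n^0$ and of $\bar u_n$ gives

$$\|T(\bar u_n-u_n^0)\|^2\leqslant\|T\bar u_n-y_{d,n}\|^2-\|Tu_n^0-y_{d,n}\|^2\leqslant2\alpha_n\int_{\tilde\Omega}\big(g(u_n^0)-g(\bar u_n)\big).$$

A finite, lower semicontinuous convex function on a polytope is continuous (Rockafellar, 1970, Theorem 10.2). Hence $\int g(u_n^0)\to\int g(\bar u)\leqslant\liminf\int g(\bar u_n)$, and the right-hand side is $o(\alpha_n)$. With $r_n=\alpha_n^{1/4}$ and $\rho_n=p_n-p_n^0$, we obtain

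$$\|\rho_n\|_{H^2(\Omega)}=o(r_n^2).$$

Furthermore, $L\rho_n+\bar u_n=u_n^0$ in $\tilde\Omega$, and $\rho_n\to0$ in $H^3_{\rm loc}$. If $L'$ is the principal part of $L$, then $L'\rho_n+\bar u_n\to\bar u$ in $L^2_{\rm loc}(\tilde\Omega)$.

For $x\in U\Subset\tilde\Omega$, put

$$X_n(x)=r_n^{-d}\int_{B_{r_n}(x)}|\bar u_n-\bar u(x)|,$$

$$Y_n(x)=r_n^{-d}\int_{B_{2r_n}(x)}\Big(r_n^{-4}|D^2\rho_n|^2+|D^4p_n^0-D^4p(x)|^2+|L'\rho_n+\bar u_n-\bar u(x)|^2\Big).$$

Fubini's theorem and the continuity of translations in $L^2$ give $\int_UY_n\to0$.

Suppose that $\bar u_n$ does not converge to $\bar u$ in $L^1_{\rm loc}$. Then, for some $U$ and along a subsequence, $\int_UX_n$ has a positive lower bound. Since the $X_n$ are uniformly bounded, there are $x_n\in U$ and $c>0$ with

$$X_n(x_n)\geqslant c,\qquad Y_n(x_n)\to0. \tag{3.17}$$

We may assume that $x_n\to x_0$ and $\bar u(x_n)\to u^0$. By Poincaré's inequality, we can subtract polynomials of degree at most four from $r_n^{-4}\rho_n(x_n+r_n\,\cdot)$ and $r_n^{-4}p_n^0(x_n+r_n\,\cdot)$ so that the respective remainders satisfy

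$$z_n\to0\ \text{ in }H^2(B_2),\qquad z_n'\to0\ \text{ in }H^4(B_2).$$

For $z_n$ we subtract only an affine function, which leaves the fourth derivatives unchanged. Let $\pi_n$ be the sum of the two polynomials, and put $\hat u_n=\bar u_n(x_n+r_n\,\cdot)$. Since $r_n^4=\alpha_n$,

$$\hat u_n\in\partial\phi_1(z_n+z_n'+\pi_n).$$

The last term in $Y_n$ and interior elliptic estimates show that $z_n\rightharpoonup0$ in $H^4_{\rm loc}(B_2)$. With $L_0$ the principal part of $L$ frozen at $x_0$, it follows that

$$L_0(z_n+z_n')+\hat u_n\to u^0\quad\text{in }L^2_{\rm loc}(B_2).$$

Corollary 3.4 gives $\hat u_n\to u^0$ in $L^2(B_1)$. This contradicts (3.17). □

Let $\mathcal S_\alpha$ be the set of $y_d\in L^2(\Omega)$ for which Problem 1.1 has a solution.

**THEOREM 3.6**

1. For every compact $K$ and $\alpha>0$, the set $\mathcal S_\alpha\cap H^s(\Omega)$ is a $G_\delta$ subset of $H^s(\Omega)$ for all $s\geqslant0$. It is dense if $s<2$.
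2. If $K$ is polygonal, the pairs $(\alpha,y_d)$ for which Problem 1.1 has no solution form an open subset of $[0,\infty)\times H^2(\Omega)$.
3. If $K$ is compact and nonconvex and $\alpha>0$, then $H^2(\Omega)\setminus\mathcal S_\alpha$ is nonempty. If $K$ is also polygonal, then $H^s(\Omega)\setminus\mathcal S_\alpha$ is nonempty and open in $H^s(\Omega)$ for every $s\geqslant2$.

*Proof.* (1) Consider

$$D(y_d)=\int_{\tilde\Omega}g(\bar u)-\tfrac12\|\bar u\|^2\geqslant0.$$

By Lemma 2.2 and the identity in (2.5), the integral is continuous in $y_d\in L^2$, while $\|\bar u\|^2$ is lower semicontinuous. Thus $D$ is upper semicontinuous. By (2.1) and Theorem 2.1, $\mathcal S_\alpha=\bigcap_k\{D<1/k\}$, which is a $G_\delta$ set.

Given $y_d\in H^s$, choose $u_n$ as in (2.4) and put $y_{d,n}=y_d+T(u_n-\bar u)$. Then $(u_n,p)$ solves (2.3) for $y_{d,n}$, so $y_{d,n}\in\mathcal S_\alpha$. The difference $y_{d,n}-y_d$ tends to zero weakly in $H^2$, and hence strongly in $H^s$ for $s<2$.

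(2) By Theorem 2.1, there is no solution exactly when $\int_{\tilde\Omega}\operatorname{dist}(\bar u,K)>0$. This integral is continuous by Theorem 3.5.

(3) A closed subset of the plane in which every point of the plane has a unique nearest point is convex (Motzkin, 1935). Hence some $q^0$ has two nearest points $a\ne b$ in $K$. Their midpoint is closer to $q^0$ and so lies outside $K$.

Choose $p\in C_c^\infty(\Omega)$ equal to $\alpha q^0$ on a ball in $\tilde\Omega$. Let $u=(a+b)/2$ on this ball, and let $u$ be a measurable selection of $P_\alpha(p)$ elsewhere. Then $(u,p)$ solves (2.3) for $y_d=Tu+\Lambda^*p\in H^2(\Omega)$, and so $y_d\notin\mathcal S_\alpha$.

If $K$ is polygonal, the set $H^2\setminus\mathcal S_\alpha$ is open by (2). It therefore contains an element of $C^\infty(\overline\Omega)$, and the assertion follows for all $s\geqslant2$. □

**REMARK 3.7** For polygonal $K$ and $y_d\in H^2$, part (2) shows that a small control cost cannot restore existence. If Problem 1.1 has no solution for $\alpha=0$, it has none for all sufficiently small $\alpha>0$. The proof of Theorem 3.5 uses compactness, so it gives neither an explicit range of $\alpha$ nor a modulus of continuity.

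## 4. Examples

Consider first the system from the numerical example of Kunisch & Lu (2013),

$$-\Delta y_1+y_2=u_1,\qquad-\Delta y_2-y_1=u_2\qquad\text{in }\Omega=\tilde\Omega=(0,1)^2,$$

with the L-shaped set $K=[-1,1]^2\setminus(0,1]^2$. The constant control $f=(\frac14,\frac14)$ takes its value in $\operatorname{conv}K\setminus K$, and it solves (2.2) for $\alpha=0$ and $y_d=Tf$. By Theorem 3.6, there is $\varepsilon>0$ such that Problem 1.1 has no solution whenever $0\leqslant\alpha<\varepsilon$ and $\|y_d-Tf\|_{H^2}<\varepsilon$. For $\alpha>0$ and any $s<2$, each of these problems becomes solvable after a suitable, arbitrarily small change of $y_d$ in $H^s$.

Our second example shows that the geometry of $K$ matters. There are continuous functions that are nowhere approximately differentiable (Jarník, 1934). Subtracting an affine function and integrating three times, we obtain a $2\pi$-periodic function $\eta_0\in C^3$ whose third derivative is almost nowhere approximately differentiable. For small $\varepsilon>0$, the function

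$$\eta(\theta)=1+\cos\theta+\varepsilon\eta_0(\theta)$$

satisfies $\eta+\eta''>0$. It is thus the support function of a convex body $K_2$ of class $C^3$, close to the unit disc about $(1,0)$. By the choice of $\eta_0$,

$$\eta'\text{ does not agree with any }C^3\text{ function on a set of positive measure.} \tag{4.1}$$

Let $K_1$ be the closed unit disc about the origin. For small $\varepsilon$, the union $K=K_1\cup K_2$ is nonconvex.

**PROPOSITION 4.1** For this set $K$, let $\Lambda=-\Delta$ act on each component and let $\alpha>0$. If $y_d\in C^\infty(\overline\Omega)$ and the Jacobian of $\Delta y_d$ has rank two a.e., then Problem 1.1 has a solution. Consequently, $\mathcal S_\alpha\cap H^s$ is a dense $G_\delta$ subset of $H^s(\Omega)$ for every $s\geqslant0$, and $y_d\mapsto\bar u$ is not continuous from $H^2$ to $L^2$.

*Proof.* Put $q=p/\alpha\in H^4_{\rm loc}$ and $f=-\Delta y_d$. Let $a(x)$ and $b(x)$ be the projections of $q(x)$ onto $K_1$ and $K_2$. Let $E\subset\tilde\Omega$ be the set where $|q-a|=|q-b|$ and $a\ne b$. Outside $E$ the nearest point in $K$ is unique, so $\bar u\in K$ there. We show that $|E|=0$.

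*Step 1: $\nabla q=0$ a.e. on $E$.* On $E$, the value $q$ lies outside $K$. Write $\nu(\theta)=(\cos\theta,\sin\theta)$ and $\nu^\perp(\theta)=(-\sin\theta,\cos\theta)$. Near each point of $E$ there are $C^1$ functions $\theta$ and $\delta=\operatorname{dist}(q,K_2)$ with

$$q=(\eta(\theta)+\delta)\,\nu(\theta)+\eta'(\theta)\,\nu^\perp(\theta). \tag{4.2}$$

On $E$ we have $\delta=|q|-1$ and $\nu(\theta)\ne q/|q|$. Differentiation gives $\nu(\theta)\cdot\partial_kq=(q/|q|)\cdot\partial_kq$ a.e. on $E$.

Suppose that $\partial_kq\ne0$ on a subset of $E$ of positive measure. Almost everywhere on this subset, $\nu(\theta)$ is the reflection of $q/|q|$ in the line $\mathbb R\,\partial_kq$, and it is not parallel to that line. By (4.2),

$$(\eta+\eta''+\delta)\,\partial_k\theta=\nu^\perp(\theta)\cdot\partial_kq\ne0.$$

By Fubini's theorem, these properties hold on a set of positive length on some segment parallel to the $k$th axis along which $q$ is of class $H^4$. An $H^4$ function agrees with a $C^4$ function outside a set of arbitrarily small measure (Ziemer, 1989, Section 3.10). Hence $q$ agrees with a $C^4$ function $\tilde q$ on a subset $G$ of positive length.

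Near a suitable density point of $G$, the reflection formula shows that $\theta$ agrees a.e. on $G$ with a $C^3$ function $\tilde\theta$ whose derivative does not vanish. By (4.2),

$$\eta'(\tilde\theta)=\tilde q\cdot\nu^\perp(\tilde\theta)\quad\text{a.e. on }G\text{ near that point}.$$

Composing with the local inverse of $\tilde\theta$ contradicts (4.1).

*Step 2: $|E|=0$.* By Step 1, $\Delta^2q=0$ a.e. on $E$. Since $\alpha\Delta^2q+\bar u=f$, we obtain $f=\bar u\in[a,b]$ a.e. on $E$. In particular, $(b-a)^\perp\cdot(f-a)=0$ there.

The projections onto $K_1$ and $K_2$ are Lipschitz, so $\nabla a=\nabla b=0$ a.e. on $E$. Differentiating the last identity gives $(b-a)^\perp\cdot\partial_kf=0$ a.e. on $E$ for every $k$. Thus $\nabla f$ has rank at most one a.e. on $E$, and so $|E|=0$.

*Step 3: density.* If $y_d$ is a polynomial, then $y_d+t(x_1^3,x_2^3)$ satisfies the rank condition for all but at most two values of $t$. Hence $\mathcal S_\alpha\cap H^s$ is dense in $H^s$, and it is a $G_\delta$ set by Theorem 3.6(1). By Theorem 3.6(3), $\mathcal S_\alpha\cap H^2$ is a proper subset of $H^2$. It is therefore not closed, and $y_d\mapsto\bar u$ cannot be continuous. □
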